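# Sharp condition number estimates for nonnegative bases in isogeometric discretizations on quasi-uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tensor product splines of degree $p\ge2$ and maximum regularity on the unit cube in $\mathbb R^d$, with open knot vectors and a quasi-uniform mesh of size $h$. The condition number of the B-spline mass matrix grows exponentially in $p$. We prove that the least condition number among all nonnegative bases of the same space has the exact order $(\log p)^d$, with constants independent of $h$ and $p$. This holds with or without homogeneous Dirichlet conditions. Without them, the basis we construct can be rescaled to a partition of unity. With them, the condition number of its stiffness matrix grows at most algebraically in $p$. The constructed bases are not locally supported.

## 1. Introduction

Isogeometric analysis [8] discretizes partial differential equations with the spline spaces of computer aided design. The usual basis consists of B-splines, which are nonnegative and sum to one. These properties give the convex hull property and mass matrices with nonnegative entries.

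The weakness of this basis is its conditioning at high degree. Gahalaut, Tomar and Douglas [5] gave the upper bounds $Cp^{2d}4^{pd}$ and $Cp^{2d+2}4^{pd}$ for the condition numbers of the mass and stiffness matrices. They used the stability estimate of Scherer and Shadrin [19], whose algebraic factor has since been reduced by Zhong [21]. The exponential factor cannot be removed. On one element the mass matrix has condition number $\binom{2p+1}{p}^d$ (see [11]), and exponential growth is also observed on refined meshes [6]. Moreover, the Bernstein and B-spline bases are optimally stable for pointwise evaluation among nonnegative bases [4, 16].

This raises the question of how far the bounds of [5] can be improved if the space and the nonnegativity are kept, but the basis is changed. Adding large constants to an orthonormal basis gives a bound that is algebraic in the dimension, but it deteriorates under $h$-refinement. In the other direction, the closest results known to us say that $L^2(0,1)$ has no nonnegative Riesz basis or frame [1, 15, 17]. They give no rate for spline spaces, which have stable nonnegative bases for every fixed $p$.

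We show that on every quasi-uniform mesh the answer is $(\log p)^d$. The lower bound covers all nonnegative bases, including those that are not tensor products. Along the way we obtain a Lagrange basis with bounded condition number, so the logarithm is the exact cost of nonnegativity.

The upper bound uses interpolation nodes that are the centroids of their own squared Lagrange functions. We combine these functions with unbalanced Haar coefficients [7], and use a sign argument modeled on the monotonicity arguments for the two-weight Hilbert transform [10]. The lower bound shows that a spline space is locally close to a space with a prescribed Fourier spectrum, and then applies the inequality of McGehee, Pigno and Smith [12].

Positive constants $c,C$ may change from line to line. They may depend on $d$, on the mesh ratio and on a fixed decay exponent $r$, but never on $h$ or $p$. We write $a\asymp b$ for $ca\le b\le Ca$.

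Section 2 fixes the setting. Section 3 contains the estimates for univariate splines. The condition number estimates are proved in Section 4, and Section 5 concludes.

## 2. Model problem and its discretization

Let $0=\zeta_0<\dots<\zeta_n=1$ be a mesh whose element lengths lie in $[h/\sigma,h]$. Let $S$ be the space of $C^{p-1}$ splines of degree $p$ on this mesh, and let $S_0$ consist of those that vanish at $0$ and $1$. Put $k=p+1$ and $N=n+p-2=\dim S_0$.

The Galerkin space for the Poisson problem on $\Omega=(0,1)^d$ with homogeneous Dirichlet conditions is $S_0^{\otimes d}$. A basis $\{f_a\}$ of $X=S_0^{\otimes d}$ or $X=S^{\otimes d}$ has the mass and stiffness matrices
$$M=\big((f_a,f_b)\big),\qquad A=\big((\nabla f_a,\nabla f_b)\big).$$
With $\kappa=\lambda_{\max}/\lambda_{\min}$, define
$$\kappa_+(X)=\inf\{\kappa(M):\ \{f_a\}\text{ is a basis of }X\text{ and all }f_a\ge0\}.$$
Unmarked norms are $L^2$, Euclidean or operator norms. If $P_X$ is the orthogonal projector onto $X$, then for every $\varphi\in L^2$,
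$$\lambda_{\min}(M)\|P_X\varphi\|^2\le\sum_a|(f_a,\varphi)|^2\le\lambda_{\max}(M)\|P_X\varphi\|^2.\tag{2.1}$$

For bounded $p$, the B-splines give $1\le\kappa_+(X)\le C$. We therefore assume in Section 3 and in the lemmas of Section 4 that $p$ is sufficiently large.

## 3. Splines and their local bounds

### 3.1. B-splines and local resolution

Let $B_0,\dots,B_{N+1}$ be the B-splines in $S$, with supports $[t_j,t_{j+k}]$. We use the following known facts.

* The B-splines and the kernels $(x-z)_+^q$, $q\in\mathbb N$, are totally positive: their minors with ordered arguments are nonnegative. Interpolation by $S$ at $0=x_0<x_1<\dots<x_{N+1}=1$ is unisolvent if $t_j<x_j<t_{j+k}$ for $1\le j\le N$ [9, 20]. We call such nodes *admissible*.
* If $s=\sum c_jB_j$, then $|c_j|\le C^p\max_{[t_j,t_{j+k}]}|s|$ [2].
* The $L^2$ distance from $f\in H^1(0,1)$ to $S$ is at most $(h/\pi)\|f'\|$ [18]. Together with polynomial approximation, this gives
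$$\operatorname{dist}(f,S)\le CN^{-1}\|f'\|.\tag{3.1}$$
* For $E=[a,b]$ put $\delta_{E,m}(x)=\sqrt{(x-a)(b-x)}/m+|E|/m^2$. Polynomials $q$ of degree at most $m$ satisfy the pointwise Nikolskii and Bernstein inequalities [13], [3, Ch. 8]
$$|q(x)|+\delta_{E,m}(x)|q'(x)|\le C\delta_{E,m}(x)^{-1}\|q\|_{L^1(E)},\qquad x\in E.\tag{3.2}$$

Let $Jf(x)=\int_0^xf$. Checking on truncated powers shows that
$$xs-kJs\in S\qquad\text{for all }s\in S.\tag{3.3}$$

We now define the length $\delta(x)$ that $S$ resolves near $x$. Put $\nu=\min(n,p)$, $L=\nu/n$, $\rho(x)=\min(x,1-x,L)$, and
$$\Lambda(x)=1+\frac\nu p\log\frac{2L}{\rho(x)+1/n},\qquad\delta(x)=\frac{\sqrt{L\rho(x)}}{p\sqrt{\Lambda(x)}}+\frac{L}{p^2\Lambda(x)}.$$
Then $L/p\asymp1/N$ and
$$c\max\{Lp^{-3},\,N^{-1}(\rho/L)^{2/3}\}\le\delta\le2\min\{L/p,\,(\rho+1/n)/\sqrt p\}.\tag{3.4}$$

Let $\tau=|x-x'|/\delta(x)$. By (3.4), $\Lambda(x)/\Lambda(x')\le1+\log(1+2\tau)$. Hence
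$$\delta(x')\le\delta(x)(1+\sqrt\tau)\big(1+\log(1+2\tau)\big)\le C\delta(x)(1+\tau)^{3/4}.$$
Exchanging $x$ and $x'$ gives $\delta(x')\ge c\delta(x)(1+\tau)^{-3}$.

Divide $[0,1]$ into consecutive intervals $Q_i$, called *cells*, with $1\le\int_{Q_i}dx/\delta\le2$. Write $\langle i\rangle=1+|i|$. Integrating the last two inequalities gives, for $x\in Q_l$ and $x'\in Q_i$,
$$|Q_l|\asymp\delta(x),\qquad c(1+\tau)^{1/4}\le\langle i-l\rangle\le C(1+\tau)^4,\qquad|Q_i|\le C\langle i-l\rangle^3|Q_l|.\tag{3.5}$$

Suppose that $y\in Q_i\subset E$ and $\delta_{E,m}(y)\asymp\delta(y)$. For each integer $r\ge1$ there is then a polynomial $q$ of degree at most $m$ with
$$q\ge c\ \text{ on }Q_i,\qquad0\le q(x)\le C\big(1+|x-y|/\delta(y)\big)^{-r}\ \text{ on }E.$$
We call it a *peak of order $r$*. To obtain it, parametrize $E$ affinely by $\cos\theta$ and take $q=\Psi(\theta-\theta_y)+\Psi(\theta+\theta_y)$, where
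$$\Psi(\theta)=\Big(\frac{\sin(m_0\theta/2)}{m_0\sin(\theta/2)}\Big)^{2r},\qquad m_0=\lceil cm\rceil,$$
with $c$ small. The bounds hold because $|x-y|\le C\delta(y)(1+m|\theta-\theta_y|)^2$ on $E$, while $m|\theta-\theta_y|\le C$ on $Q_i$.

### 3.2. Derivatives of splines

Let $\mathcal Af$ be the function whose value on $Q_i$ is
$$(\mathcal Af)_i=|Q_i|^{-1}\sum_l\langle i-l\rangle^{-4}\int_{Q_l}f.$$
By (3.5) and the Schur test, $\mathcal A$ is bounded on $L^2$.

**Lemma 3.1.** *For $s\in S$,*
$$\max_{Q_i}\big(|s|+|Q_i||s'|\big)\le C(\mathcal A|s|)_i.$$
*In particular, $|s|\le C\delta^{-1/2}\|s\|$ and $|s'|\le C\delta^{-3/2}\|s\|$ pointwise.*

*Proof.* Fix $y\in Q_i$. Let $W$ be a union of $\nu$ consecutive elements that contains all points of $[0,1]$ within distance $cL$ of $y$. Map $W$ onto $[-1,1]$, keep the names of the breakpoints, and normalize $\max_W|s|=1$. For each interior breakpoint put
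$$\Delta_j=1-|\zeta_j|,\qquad\Lambda_j=1+\tfrac\nu p\log(1/\Delta_j),\qquad R_j=p\Delta_j\Lambda_j.$$
Since $\Delta_j\ge c/\nu$, we have $p\ge R_j\ge c(p/\nu+\log\nu)\ge c\log p$. Up to a polynomial of degree $p$,
$$s=\sum_jb_jf_j,\qquad f_j=\Delta_j^{-p}(\pm x-|\zeta_j|)_+^p,$$
where the sign is that of $\zeta_j$.

We bound $b_j$ with a Blaschke product, as is done for Müntz polynomials [14]. Integration by parts shows that
$$\Phi(z)=k\int_{-1}^1s(t)(t-z)^{-k-1}dt$$
is rational. It has poles of order at most $k$ at $\pm1$, and at most simple poles at the $\zeta_j$, with residues $\pm b_j\Delta_j^{-p}$. Also $|\Phi(z)|\le\pi k|\operatorname{Im}z|^{-k}$, and $|\operatorname{Im}z|=|1-z^2|/2$ on the unit circle. By the maximum principle,
$$\Big|\Phi(z)\Big(\frac{1-z^2}2\Big)^k\prod_l\frac{z-\zeta_l}{1-\zeta_lz}\Big|\le\pi k\qquad(|z|\le1).$$
Evaluate at $\zeta_j$ and use $1-\zeta_l\zeta_j\le2\Delta_j+|\zeta_l-\zeta_j|$. This gives
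$$|b_j|\le2\pi k\,e^{p\Delta_j}\prod_{l=1}^\nu(1+C\nu\Delta_j/l)^2\le e^{CR_j}.$$

Let $\hat f_{j,m}$ be the orthonormal Legendre coefficients of $f_j$, and let $\mu=\lfloor R_j/2\rfloor$. Orthogonality of the derivatives of Legendre polynomials gives
$$\sum_{m\ge\mu}\frac{(m+\mu)!}{(m-\mu)!}\hat f_{j,m}^2=\int_{-1}^1(1-x^2)^\mu|f_j^{(\mu)}|^2\le\Big(\frac p{\Delta_j}\Big)^{2\mu}\int_0^\infty(2t)^\mu e^{-pt/\Delta_j}dt\le(p^2\Lambda_j)^\mu.$$
Hence $|\hat f_{j,m}|\le(2p\sqrt{\Lambda_j}/m)^\mu$ for $m\ge p$. The $m$th orthonormal Legendre polynomial has $C^1$ norm at most $Cm^3$. So truncating $b_jf_j$ at degree $C_0p\sqrt{\Lambda_j}$, with $C_0$ large, leaves a $C^1$ error of at most $p^{-17}$.

Let $\Delta\asymp\rho(y)/L$ be the distance of $y$ from $\{\pm1\}$ in the new variable. Obtain $E$ from $W$ by deleting the elements that lie entirely within $\Delta/2$ of $\pm1$. Then $Q_i\subset E$ by (3.4). Every $f_j$ that does not vanish on $E$ has $\Delta_j\ge c(\Delta+1/\nu)$, so that $\Lambda_j\le C\Lambda(y)$. Thus $s$ is within $p^{-16}$ in $C^1(E)$ of a polynomial $\tilde s$ of degree at most $m\asymp p\sqrt{\Lambda(y)}$.

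Return to the original variable, where $\delta_{E,m}\asymp|Q_i|$ on $Q_i$. Let $q$ be a peak of order 16. Applying (3.2) to $q$ and to $q\tilde s$ gives
$$\max_{Q_i}\big(|s|+|Q_i||s'|\big)\le C|Q_i|^{-1}\int_E|s|q+Cp^{-16}\max_W|s|.$$
The first term is at most $C(\mathcal A|s|)_i$ by (3.5). So is the second, because $\max_W|s|\le Cp^3L^{-1}\int_W|s|$ and $W$ meets at most $Cp^3$ cells. ∎

### 3.3. Nonnegative localized splines

Put $\beta=\min(1,\rho/\delta)$.

**Lemma 3.2.** *For each integer $r\ge4$ there are $u_l\in S_0$ with*
$$c\beta\,\langle i-l\rangle^{-r}\le u_l\le C\langle i-l\rangle^{-r}\quad\text{on }Q_i,\text{ for all }i,l.$$
*The same holds in $S$ with $\beta$ replaced by $1$.*

*Proof.* We treat $S_0$. It suffices to find, for each $y\in Q_i$, a spline $w_i\in S_0$ with
$$w_i\ge c\beta\ \text{ on }Q_i,\qquad0\le w_i(x)\le C\big(1+|x-y|/\delta(y)\big)^{-4r}.\tag{3.6}$$
Then $u_l=\sum_i\langle i-l\rangle^{-r}w_i$ has the required bounds by (3.5).

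We shall construct $s\in S_0$ and a function $f$ that is a polynomial of degree at most $p$ on each element. The function $f$ satisfies (3.6) and vanishes at $0$ and $1$. Both $s$ and $f$ vanish for $|x-y|>CL$, and $|s-f|\le e^{-\sqrt p}$.

Given these, Markov's inequality yields $|s-f|\le Cp^2e^{-\sqrt p}\min(1,n\rho)$, whereas $\sum_{j=1}^NB_j\ge c\min(1,n\rho)$. So we obtain $w_i$ by adding to $s$ the multiple $p^3e^{-\sqrt p}$ of each of $B_1,\dots,B_N$ whose support meets $\{|x-y|\le CL\}$.

Below, $q$ denotes a peak of order $4r+1$ multiplied by $x(1-x)/\big(y(1-y)+\delta(y)\big)$. For the space $S$, omit this factor and use all the B-splines. The constant $C_1$ is fixed in Case 2.

*Case 1: $\Lambda(y)\le C_1$.* Let $\ell=C_0kh$ and $E=[y-\ell,y+\ell]\cap[0,1]$. Take $q$ on $E$ of degree at most $p/2$, and put
$$g=q\cdot\big(1-(x-y)^2/\ell^2\big)^{\lfloor p/4\rfloor}.$$
Let $f=g$ on the elements contained in $E$, and $f=0$ elsewhere. Let $s$ consist of the terms of the B-spline expansion of $g$ that are supported in $E$.

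Any omitted B-spline that is active in $E$ is supported within $kh$ of $y\pm\ell$. There $|g|\le C^pC_0^{-\lfloor p/4\rfloor}$ by Chebyshev's growth bound for $q$, with $C$ independent of $C_0$ for large $p$. For large $C_0$, the coefficient bound of Section 3.1 gives $|s-f|\le2^{-p}$.

*Case 2: $\Lambda(y)>C_1$.* Assume $y\le\frac12$. Then $\eta=(y+1/n)/(2L)\ge1/(2p)$ is as small as we wish if $C_1$ is large. Put
$$a=L\eta^{1/4},\qquad m=2\big\lfloor c_1p\Lambda(y)\eta^{1/4}\big\rfloor,\qquad\ell=\frac{m(a-y)}{2(p-m)},\qquad t=\frac{x-y}\ell.$$
We choose first $c_1$ small and then $C_1$ large. Then $cp^{3/4}\le m\le p/3$, $\ y+h\le\ell/2$, and $\ell/m^2\asymp L/(p^2\Lambda(y))$. We may therefore take $q$ of degree at most $m/2$ on $E=[0,y+5\ell]$. Put
$$g=q\cdot(1+t)^{m/2}\Big(\frac{a-x}{a-y}\Big)_+^{p-m}.$$
The factor multiplying $q$ is at most $((1+t)e^{-t})^{m/2}\le1$. It is at least $c$ on $Q_i$, where $|t|\le C/m$. Beyond $E$, Chebyshev's bound gives $|q|\le C(1+t)^{m/2}$. Hence $|g|\le Ce^{-cm}$ for $t\ge4$, and we define $f$ from $g$ as in Case 1.

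Write $g=\sum_{\mu\le m}c_\mu b_\mu$, where $b_\mu=\binom p\mu(x/a)^\mu(1-x/a)_+^{p-\mu}$. With $x=a\xi/(1+\xi)$, the polynomial
$$\sum_\mu c_\mu\binom p\mu\xi^\mu=(1+\xi)^m\,q\cdot(1+t)^{m/2}\Big(\frac a{a-y}\Big)^{p-m}$$
is bounded by $C^m$ on $|\xi|=m/p$, because $|x|\le C\ell$ there. Cauchy's estimate gives $|c_\mu|\le C^m$, with $C$ independent of $c_1$ and $C_1$ for large $p$.

It remains to approximate $b_\mu$. Let $\Pi(z)=\prod(1-z/\zeta_j)$, taken over $j\le\nu/3$ with $\zeta_j\ge4a$. Let $\mathcal L_j$ be the Lagrange polynomials of these points. For $w$ near $a$, and $x>0$ different from $a$ and from the breakpoints, closing the contour to the right gives
$$(1-x/w)^p\mathbf 1_{x<a}-\sum_j\mathcal L_j(w)(1-x/\zeta_j)_+^p=\frac1{2\pi i}\int_{x+i\mathbb R}\frac{(1-x/z)^p\,\Pi(w)}{\Pi(z)(w-z)}\,dz.\tag{3.7}$$
Put $w=a/(1-\tau)$. The coefficient of $\tau^\mu$ on the left is $b_\mu-s_\mu$, where $s_\mu\in S$ agrees with $b_\mu$ at $0$ and $1$. On the right we have
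$$\frac1{w-z}=\frac{1-\tau}{a-z}\sum_{l\ge0}\Big(\frac{\tau z}{z-a}\Big)^l,\qquad\max_{|\tau|=1/2}|\Pi(w)|\le\exp\Big(-\sum_j\frac a{6\zeta_j}\Big)\le e^{-cm/c_1}.$$

On the contour let $\alpha=|1-x/z|=|\sin\arg z|$. Then $|z/(z-a)|\le1/\alpha$, and $|1-z/\zeta|\ge\max(\alpha,|\operatorname{Im}z|/\zeta)$ for every $\zeta>0$. The product $\Pi$ has at most $p/3$ factors and $\mu\le p/3$, so $\alpha^p$ absorbs all negative powers of $\alpha$. Therefore
$$|b_\mu-s_\mu|\le C^me^{-cm/c_1}\int_{\mathbb R}\min(1/a,CL/v^2)\,dv\le p\,C^me^{-cm/c_1}.$$
For small $c_1$, the spline $s=\sum c_\mu s_\mu\in S_0$ satisfies $|s-g|\le e^{-m}$. ∎

### 3.4. Condition number of a Lagrange basis

For admissible nodes let $\mathcal I$ be interpolation onto $S$, with Lagrange functions $\ell_j$. Put $\epsilon=(-1)^j$ on $(x_j,x_{j+1})$. For $1\le j\le N$ define
$$e_j=(-1)^j\ell_j/\|\ell_j\|,\qquad m_j=\epsilon e_j,\qquad\omega_j=(x-x_j)m_j.$$
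The $e_j$ form a basis of $S_0$. For polynomials all the $\omega_j$ are proportional. The next lemma replaces this fact.

**Lemma 3.3.** *We have $\omega_j\ge0$, and $\omega_i(x)\omega_j(y)\ge\omega_i(y)\omega_j(x)$ for $i<j$ and $x<y$.*

*Proof.* Choose $z_0<\dots<z_p=0$ and continue this sequence by $\zeta_1,\dots,\zeta_n$. The functions
$$g_l(x)=p\int_{z_l}^{z_{l+1}}(x-z)_+^{p-1}dz,\qquad0\le l\le N+1,$$
form a basis of $S$ with a totally positive collocation matrix. Hence, if $\ell_j=\sum_l\gamma_{lj}g_l$, the matrix $\big((-1)^{l+j}\gamma_{lj}\big)$ is totally positive.

Let $\mathcal K(\cdot,z)=(I-\mathcal I)(\cdot-z)_+^p$. This is a Schur complement of the kernel $(x-z)_+^p$. By Sylvester's identity its minors are bordered minors of that kernel, divided by a positive determinant. Sorting rows and columns shows that the kernel equal to $\epsilon(x)(-1)^l\mathcal K(x,z)$ for $z\in(z_l,z_{l+1})$ is totally positive.

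By (3.3), $(x-x_j)\ell_j=(I-\mathcal I)(x\ell_j)=k(I-\mathcal I)J\ell_j$. Thus
$$\|\ell_j\|\,\omega_j(x)=k\sum_l(-1)^{l+j}\gamma_{lj}\int_{z_l}^{z_{l+1}}\epsilon(x)(-1)^l\mathcal K(x,z)\,dz.$$
The Cauchy–Binet formula completes the proof. ∎

**Lemma 3.4.** *(a) If $i<j$ and $x_j<x<y$, then $m_i(x)m_j(y)\le m_i(y)m_j(x)$.*

*(b) Split a set $D\subset\{1,\dots,N\}$ recursively into left and right parts until single indices remain. An orthogonal matrix transforms $\{e_j\}_{j\in D}$ into one function $\phi_D$ and one function $\psi_I$ for each set $I$ that was split. It can be chosen so that $\epsilon\psi_I\ge0$ outside the convex hull $\bar I$ of $\{x_j:j\in I\}$.*

*Proof.* Convolve $B_1,\dots,B_N$ with a narrow Gaussian. They become a Chebyshev system on $\mathbb R$ [9]. Both assertions pass to the limit, since the orthogonal group is compact. So we may work with the Lagrange functions of this system at $x_1,\dots,x_N$.

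If $y\in(x_j,1]$ is none of these nodes, then $m_i(y)$ and $m_j(y)$ are positive. The function $e_j/m_j(y)-e_i/m_i(y)$ vanishes at $y$ and at $N-2$ nodes. It therefore changes sign exactly at these points. Its product with $\epsilon$ is nonpositive on $(x_i,x_j)$, and hence
$$m_j/m_j(y)-m_i/m_i(y)\ge0\quad\text{on }[0,y]\setminus[x_i,x_j].\tag{3.8}$$
This proves (a).

For (b) put $b_j=m_j(1)$. For $I$ with left part $I'$ and right part $I''$, take
$$\phi_D=\sum_Db_je_j,\qquad\psi_I=\frac{\sum_{I''}b_je_j}{\sum_{I''}b_j^2}-\frac{\sum_{I'}b_ie_i}{\sum_{I'}b_i^2}.$$
The coefficient vectors are orthogonal, and we normalize them. Each $\epsilon\psi_I$ is a positive combination of the functions in (3.8) with $y=1$. ∎

Put $v_j=\int(x-x_j)e_j^2=\int\omega_j^2/(x-x_j)$. We call the nodes *balanced* if all $v_j$ vanish.

Let $i<j$ and $\alpha=\lim_{x\to x_j}\omega_i/\omega_j$. By Lemma 3.3, $(x-x_j)(\omega_i-\alpha\omega_j)\le0$. Hence
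$$\int\frac{\omega_i\omega_j}{x-x_j}\le\alpha v_j,\qquad\int\frac{\omega_i^2}{x-x_j}\le\alpha^2v_j.$$
The reverse inequalities hold when $i>j$. Expanding $1/((x-x_i)(x-x_j))$ in partial fractions gives
$$(e_i,e_j)\le0\qquad\text{if }i<j\text{ and }v_i\ge0\ge v_j,\tag{3.9}$$
$$\int e_i^2\,\frac{x-x_i}{x-x_j}\le0\qquad\text{if }i\ne j\text{ and }v_i=v_j=0.\tag{3.10}$$

**Lemma 3.5.** *Balanced admissible nodes exist.*

*Proof.* Fix $S$. For small $\eta>0$ consider the nonempty polytope
$$t_j+\eta\le x_j\le t_{j+k}-\eta\quad(1\le j\le N),\qquad x_{j+1}-x_j\ge\eta\quad(1\le j<N).$$
Apply Brouwer's theorem to the projection of $\mathbf x+\mathbf v(\mathbf x)$ onto this polytope. It gives a point $\mathbf x$ with $\mathbf v(\mathbf x)\cdot(\mathbf y-\mathbf x)\le0$ for all $\mathbf y$ in the polytope. We make two claims for small $\eta$.

(i) *If $x_j=t_{j+k}-\eta$, then $v_j<0$.* All later nodes lie in $[t_{j+k},1]$. The collocation matrix is therefore block triangular, and $e_j$ vanishes on this interval. By compactness, the centroid of $e_j^2$ stays a fixed distance to the left of $t_{j+k}$.

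(ii) *If $x_{j+1}-x_j=\eta$, then $v_j\ge0\ge v_{j+1}$ is impossible.* Otherwise let $\eta\to0$ along a sequence on which $j$ is fixed, $e_j\to f$ and $e_{j+1}\to g$. Since $e_je_{j+1}\ge0$ outside $[x_j,x_{j+1}]$, (3.9) gives $fg=0$. Lemma 3.3 gives $|f(x)g(y)|\ge|f(y)g(x)|$ for $x<y$. So the support of $f$ lies to the left of that of $g$. But $v_j\ge0\ge v_{j+1}$ says that the centroid of $f^2$ is at least that of $g^2$, a contradiction.

Suppose that some $v_j>0$. Move to the right through the gaps of length $\eta$ until this is no longer possible. By (ii) we reach an index $i$ with $v_i>0$. By (i), $x_i$ can then be increased within the polytope, which contradicts the choice of $\mathbf x$. The case $v_j<0$ is symmetric. ∎

From now on the nodes are balanced.

**Theorem 3.6.** *For all coefficient vectors,*
$$c\sum_jc_j^2\le\Big\|\sum_jc_je_j\Big\|^2\le2\sum_jc_j^2.$$
*Each gap $[x_j,x_{j+1}]$, $0\le j\le N$, meets at most $C$ cells. The interior nodes satisfy $\sum_{x_j\in Q_i}\|\ell_j\|^2\le C|Q_i|$.*

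*Proof.* By (3.9), the Gram matrix is $I-Z$, where $Z$ has nonnegative entries. It is positive definite, so the Perron–Frobenius theorem gives $\|Z\|<1$. This proves the upper bound. It also shows that the smallest eigenvalue is attained by some $s=\sum c_ie_i$ with all $c_i\ge0$.

Let $G$ be the largest number of cells met by a gap. Below, $\gamma$ denotes absolute exponents. Fix $1\le j<N$, and let $g=[x_j,x_{j+1}]$ and $\mu=\int_ge_j^2$. By (3.5), $|g|\le CG^4\delta(x_j)$, and $\delta\ge cG^{-3}\delta(x_j)$ on $g$.

By Lemma 3.1, at most a quarter of the mass of $e_j^2$ lies within $c\delta(x_j)$ of $x_j$. If $\mu\le\frac14$, then (3.10) and $e_j(x_{j+1})=0$ give
$$cG^{-4}\le\int_{[0,1]\setminus g}e_j^2\frac{x-x_j}{x-x_{j+1}}\le\int_ge_j^2\frac{x-x_j}{x_{j+1}-x}\le|g|^{3/2}\mu^{1/2}\max_g|e_j'|.$$
So in all cases $\mu\ge cG^{-\gamma}$.

On the part of $g$ where $\omega_j>0$, every term of
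$$\frac{\epsilon s}{\omega_j}=\sum_ic_i\frac{\omega_i/\omega_j}{x-x_i}$$
is nonincreasing, by Lemma 3.3. The sum therefore varies at least as much as its $j$th term. Multiplying by $\omega_j(x)\omega_j(y)$, we get for $x,y\in g$
$$c_j|x-y|\,|e_j(x)e_j(y)|\le|g|\big(|s(x)e_j(y)|+|s(y)e_j(x)|\big).$$
Square this and integrate over $g\times g$. Since $\int_g(x-y)^2e_j(x)^2dx\ge\mu^3/(12\max_ge_j^4)$, we obtain $\int_gs^2\ge cG^{-\gamma}c_j^2$. For $j=N$ we use the gap on the left. Summing over $j$ shows that the smallest eigenvalue is at least $cG^{-\gamma}$.

It remains to bound $G$. The node $x_j$ is the centroid of a probability density bounded by $C/\delta(0)$, so $\beta(x_j)\ge c$. Apply the eigenvalue bound to $u_i\in S_0$ from Lemma 3.2. This gives
$$\sum_{x_j\in Q_i}\|\ell_j\|^2\le CG^\gamma|Q_i|.$$
Now let $Q_l$ be the middle cell of a gap that meets $G$ cells. By (3.5),
$$c|Q_l|\le\|u_l\|^2\le2\sum_j\|\ell_j\|^2u_l(x_j)^2\le CG^{\gamma+4-2r}|Q_l|.$$
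Choosing $2r>\gamma+4$ gives $G\le C$, and all assertions follow. ∎

## 4. Estimates of condition number

**Theorem 4.1.** *Let $p\ge2$, $d\ge1$, and let the mesh have ratio at most $\sigma$. For $X=S^{\otimes d}$ and for $X=S_0^{\otimes d}$,*
$$c(\log p)^d\le\kappa_+(X)\le C(\log p)^d,$$
*where $c$ and $C$ depend only on $d$ and $\sigma$. For $X=S^{\otimes d}$, the upper bound is achieved by positive multiples of a nonnegative partition of unity.*

We prove the upper bound in Lemmas 4.2 and 4.3, and the lower bound in Lemmas 4.4–4.6.

### 4.1. Mass matrix: upper bound

Condition numbers multiply under tensor products, so we may take $d=1$.

**Lemma 4.2.** *Every subfamily of $\{e_j\}$ has an orthogonal transform $\{\psi_b\}$ such that*
$$\Big\|\sum_b|c_b\psi_b|\Big\|^2\le C\log p\sum_bc_b^2.$$

*Proof.* Group the nodes by consecutive intervals of length $L'=k^2h$. By admissibility, each group has at most $Cp^2$ nodes. Apply Lemma 3.4(b) to each group, always splitting as evenly as possible. There are at most $C\log p$ levels.

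On one level the hulls $\bar I$ are disjoint. For $c_I\ge0$,
$$\sum_Ic_I|\psi_I|\le\epsilon\sum_Ic_I\psi_I+2\sum_Ic_I|\psi_I|\mathbf 1_{\bar I}.$$
By Theorem 3.6, the right side has norm at most $3\sqrt2\,(\sum c_I^2)^{1/2}$.

Next consider $\phi=\phi_D$, and let $y_D$ be the midpoint of the interval of the group $D$. The function $w=J\phi-\sum_j(J\phi)(t_{j+1})B_j$ vanishes at $0$ and $1$ and satisfies $|w(x)|\le\int_{|t-x|\le kh}|\phi|$. Theorem 3.6 gives
$$\|w\|^2+\|\mathcal Iw\|^2\le C\sum_i|Q_i|\max_{Q_i}w^2\le C(kh)^2.$$
By (3.3),
$$(x-y_D)\phi=\mathcal I\big((x-y_D)\phi\big)+k(w-\mathcal Iw),$$
and both terms have norm at most $CL'$. So the weights $W_D=1+(x-y_D)^2/L'^2$ satisfy $\int W_D\phi_D^2\le C$ and $\sum_DW_D^{-1}\le C$. The Cauchy–Schwarz inequality gives $\big\|\sum|c_D\phi_D|\big\|^2\le C\sum c_D^2$.

A further application of Cauchy–Schwarz, over the levels, finishes the proof. ∎

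**Lemma 4.3.** *Both $S$ and $S_0$ have nonnegative bases with $\kappa(M)\le C\log p$. In $S$, the basis can be chosen so that all coefficients of the function $1$ are positive.*

*Proof.* Choose a maximal set of nodes $x_a$, including $0$ and $1$, whose cells $Q^a$ have indices at least $C_0$ apart. For $S_0$, discard $0$ and $1$ from this set. By Theorem 3.6, every cell is within a bounded number of cells of some $Q^a$.

Put $q_a=|Q^a|^{1/2}$, so that $\|q\|\asymp1$. Let $w_a$ be the spline of Lemma 3.2 belonging to $Q^a$, with $r=4$, divided by $q_a$. By (3.5) and the Schur test, $\|\sum\alpha_aw_a\|\le C\|\alpha\|$.

The matrix $U=(q_{a'}w_a(x_{a'}))_{a',a}$ has positive diagonal entries comparable to $1$. Its off-diagonal part is small in norm when $C_0$ is large. We fix $C_0$ so that the symmetric part of $U$ is at least $cI$.

For $S$ we make one modification. Choose $C_2$ with $w=\sum q_aw_a\le C_2$, and add $q_a(C_2-w)/\|q\|^2$ to $w_a$. The functions increase, the bound on $\|\sum\alpha_aw_a\|$ persists, and now $\sum q_aw_a=C_2$. The matrix $U$ changes by $(C_2q-Uq)q^T/\|q\|^2$. Its inverse stays bounded, because the Sherman–Morrison denominator is $C_2q^TU^{-1}q/\|q\|^2\ge c$.

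Apply Lemma 4.2 to the $e_j$ of the nodes that were not chosen. If $s=\sum\alpha_aw_a+\sum c_b\psi_b$, then $U\alpha=(q_as(x_a))_a$. Lemma 3.1 gives $\|\alpha\|\le C\|s\|$, and Theorem 3.6 then gives $\sum c_b^2\le C\|s\|^2$. So $\{w_a\}\cup\{\psi_b\}$ is a basis whose Gram matrix has all eigenvalues in $[c,C]$.

Assign each cell to a nearest $Q^a$, and set
$$H_{ab}=C_3q_a\sum_{i\text{ assigned to }a}(\mathcal A|\psi_b|)_i.$$
Since $\psi_b\in S_0$, Lemma 3.1 gives $|\psi_b|\le C\beta\,\mathcal A|\psi_b|$. Hence $\sum_aH_{ab}w_a\ge|\psi_b|$ if $C_3$ is large. By Lemma 4.2 and the boundedness of $\mathcal A$, we have $\|H\|\le\tau:=C\sqrt{\log p}$. The functions
$$\tau w_a,\qquad f_b=\psi_b+\sum_aH_{ab}w_a$$
are nonnegative. The change of basis and its inverse are
$$\begin{pmatrix}\tau I&H\\0&I\end{pmatrix},\qquad\begin{pmatrix}\tau^{-1}I&-\tau^{-1}H\\0&I\end{pmatrix},$$
with norms at most $2\tau$ and $2$. Thus $\kappa(M)\le C\tau^2$.

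Finally, in $S$ the $w_a$ are strictly positive on $[0,1]$. Subtract $\eta\sum_bf_b$ from one of them. For sufficiently small $\eta>0$ this preserves nonnegativity and the bound on $\kappa(M)$. The identity $\sum q_aw_a=C_2$ then expresses $1$ with positive coefficients in the new basis. ∎

### 4.2. Mass matrix: lower bound

Extend splines by zero. Let $P$ and $P_0$ be the orthogonal projectors of $L^2(\mathbb R)$ onto $S$ and $S_0$. Let $K(x,x')$ be the kernel of $P$, and let $\hat K(\xi,\xi')$ be its kernel after the unitary Fourier transform. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and put
$$T=p^{1/7},\qquad b=T/N.$$
The next two lemmas show that $P$ is nearly local in both space and frequency.

**Lemma 4.4.** $\displaystyle\iint K(x,x')^2\big(1-e^{-(x-x')^2/2b^2}\big)\,dx\,dx'\le CN/T$.

*Proof.* Let $E,E'$ be intervals of length $t$ at distance at least $t$. Lemmas 3.3 and 3.4(a), and their mirror images, give
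$$|e_i(x)e_j(y)|\le4|e_i(y)e_j(x)|\qquad(x_i,x_j\in E,\ \ x,y\in E').$$
Also $e_ie_j\ge0$ on $E'$. So the matrix $\Gamma=(\int_{E'}e_ie_j)_{x_i,x_j\in E}$ satisfies $(\operatorname{tr}\Gamma)^2\le4\operatorname{tr}\Gamma^2$. Since $\|\Gamma\|\le2$, this implies $\operatorname{tr}\Gamma\le8$.

The pairs $(x_j,x)$ with $2t\le|x-x_j|\le4t$ are covered by $C/t$ such products $E\times E'$. Summing over dyadic scales gives
$$\sum_j\int_{|x-x_j|>t}e_j^2\le C/t.$$
By Theorem 3.6, and since $P-P_0$ has rank two,
$$\iint K^2\big(1-\cos\theta(x-x')\big)=\|(I-P)e^{i\theta x}P\|_{HS}^2\le2+C\sum_j\|(e^{i\theta x}-e^{i\theta x_j})e_j\|^2\le2+C|\theta|.$$
Now average over a centered Gaussian $\theta$ of variance $b^{-2}$. ∎

**Lemma 4.5.** $\displaystyle\iint|\hat K(\xi,\xi')|^2\min\{1,b^2(\xi-\xi')^2\}\,d\xi\,d\xi'\le CNT^{-1/3}$.

*Proof.* First work in $L^2(0,1)$. Put $P^\perp=I-P$ and $R=P^\perp JP$. By (3.3), $P^\perp xP=kR$. Since $J+J^*$ is the projector onto the constants, $PJP^\perp=-R^*$. Also $xJ-Jx=J^2$ and $\operatorname{tr}J^2=0$. Hence
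$$2k\|R\|_{HS}^2=\operatorname{tr}\big(P(xJ-Jx)P\big)=-\operatorname{tr}(P^\perp J^2P^\perp)=\|P^\perp J\|_{HS}^2=\int_0^1\|P^\perp\mathbf 1_{[t,1]}\|^2dt.$$
Replacing the step by a ramp of width $1/N$ and using (3.1) bounds the last integral by $C/N$. So $\|JP-PJ\|_{HS}^2\le C/(pN)$.

Let $J_N$ be the Fourier multiplier $N/(N+i\xi)$ on $\mathbb R$. Its compression to $(0,1)$ is $I-(I+NJ)^{-1}$, and $\|(I+NJ)^{-1}\|\le1$ because $J+J^*\ge0$. Its two blocks between $(0,1)$ and the complement have rank one and norm at most one. Therefore $\|J_NP-PJ_N\|_{HS}^2\le CN/p$.

For $|\xi|,|\xi'|\le TN$, the values of the multiplier differ by at least $|\xi-\xi'|/(2T^2N)$. So this region contributes at most $CT^6N/p=CN/T$.

For the remaining region, let $s$ run through an orthonormal basis of $S$. Lemma 3.1 gives $\sum_ss^2\le C/\delta$ and $\sum_ss'^2\le C/\delta^3$. For $0\le u\le2/(TN)$, (3.4) then gives
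$$\sum_s\|s(\cdot+u)-s\|^2\le C\int_{\rho\le3L/T}\frac{dx}\delta+Cu^2\int_{\rho\ge L/T}\frac{dx}{\delta^3}\le CNT^{-1/3}.$$
If $|\xi|\ge TN$, the mean of $|e^{iu\xi}-1|^2$ over these $u$ is at least $1$. Hence
$$\iint_{|\xi|\ge TN}|\hat K|^2=\sum_s\int_{|\xi|\ge TN}|\hat s|^2\le CNT^{-1/3}.$$
The region $|\xi'|\ge TN$ is symmetric. ∎

We use the following theorem [12]. If a trigonometric polynomial $F$ has its spectrum in $\{l_1<l_2<\cdots\}\subset\mathbb Z$, then $\sum_j|\hat F(l_j)|/j\le C\|F\|_{L^1}$ with an absolute constant. Apply it in each variable and use $|\hat F|\le\|F\|_{L^1}$. For $F$ on the $d$-torus with spectrum in $\{l_1,l_2,\dots\}^d$, this gives
$$\sum_{j_1,\dots,j_d}\frac{|\hat F(l_{j_1},\dots,l_{j_d})|^2}{j_1\cdots j_d}\le C\|F\|_{L^1}^2.\tag{4.1}$$

**Lemma 4.6.** *Every nonnegative basis $\{f_a\}$ of $S^{\otimes d}$ or $S_0^{\otimes d}$ has $\kappa(M)\ge c(\log p)^d$.*

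*Proof.* Let
$$\varphi_{y,\xi}(x)=(\pi b^2)^{-1/4}e^{-(x-y)^2/2b^2}e^{i\xi x},\qquad v=\|P\varphi_{y,\xi}\|^2,\qquad v^0=\|P_0\varphi_{y,\xi}\|^2.$$
Plancherel's theorem gives $\iint v\,dy\,d\xi=2\pi(N+2)$ and $\iint(v-v^0)\,dy\,d\xi=4\pi$. Applied first in $\xi$ and then in $y$, it also gives
$$\frac1{2\pi}\iint v^2=\int e^{-u^2/2b^2}e^{-b^2\theta^2/2}\,d\mu,\qquad d\mu=\frac1{2\pi}\Big|\int K(x+u,x)e^{-i\theta x}dx\Big|^2du\,d\theta.$$
The measure $\mu$ has mass $N+2$. Its marginals are the distributions of $x-x'$ under $K^2$ and of $\xi-\xi'$ under $|\hat K|^2$. By Lemmas 4.4 and 4.5,
$$\iint v(1-v)\,dy\,d\xi\le CNp^{-1/21}.$$

Put $m=p^{1/(21d)}$. For $l\in\mathbb Z$ let $\varphi_l=\varphi_{y,\xi_0+lN/m}$, with corresponding values $v_l$ and $v_l^0$. Averaging over $y\in[\frac13,\frac23]$ and $\xi_0\in[0,N/m]$, we find one pair $(y,\xi_0)$ with
$$\sum_lv_l\le Cm,\qquad\sum_lv_l(1-v_l)\le Cm^{1-d},\qquad\sum_l(v_l-v_l^0)\le\frac{Cm}N\le\frac14.\tag{4.2}$$
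Let $\Sigma=\{l:v_l\ge\frac12\}$, so that $v_l^0\ge\frac14$ on $\Sigma$. By (3.1),
$$1-v(y,\xi)\le C(\xi^2+b^{-2})/N^2+Ce^{-c/b^2}.$$
Hence $\Sigma$ contains all $l$ with $|l|\le cm$.

For $\mathbf l\in\mathbb Z^d$ let $\varphi_{\mathbf l}$ be the corresponding tensor product. Let $F_a$ be the density of the image of $f_a\overline{\varphi_{\mathbf 0}}\,dx$ under $x\mapsto Nx/m\bmod2\pi$, with respect to normalized measure on the torus. Then $\hat F_a(\mathbf l)=(f_a,\varphi_{\mathbf l})$. Since $f_a\ge0$, we have $\|F_a\|_{L^1}\le(f_a,|\varphi_{\mathbf 0}|)$. This is the only use of nonnegativity. By (2.1),
$$\sum_a\|F_a\|_{L^1}^2\le\lambda_{\max}(M).$$

Let $\tilde F_a$ be the part of $F_a$ with spectrum in $\Sigma^d$. By (2.1) and (4.2),
$$\sum_a\|F_a-\tilde F_a\|^2\le\lambda_{\max}(M)\,d\,\Big(\sum_{l\notin\Sigma}v_l\Big)\Big(\sum_lv_l\Big)^{d-1}\le C\lambda_{\max}(M).$$
Apply (4.1) to each $\tilde F_a$, sum over $a$, and use the lower bound in (2.1). This gives
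$$4^{-d}\lambda_{\min}(M)\Big(\sum_{j=1}^{|\Sigma|}\frac1j\Big)^d\le C\sum_a\|\tilde F_a\|_{L^1}^2\le C\lambda_{\max}(M).$$
Since $\log|\Sigma|\ge c\log p$, the lemma follows. This completes the proof of Theorem 4.1. ∎

**Remark 4.7.** The rescaling in Theorem 4.1 is necessary. If a nonnegative basis of $S^{\otimes d}$ itself sums to one, then $\lambda_{\max}(M)\ge(N+2)^{-d}$. Moreover, the value of any spline at the origin is at most the norm of its coefficient vector. The tensor power of the first spline of Lemma 3.2 gives $\lambda_{\min}(M)\le C\delta(0)^d$. Hence $\kappa(M)\ge cp^d$ for every such basis.

### 4.3. Stiffness matrix

**Corollary 4.8.** *Under the assumptions of Theorem 4.1, $S_0^{\otimes d}$ has a nonnegative basis with*
$$\kappa(M)\le C(\log p)^d\qquad\text{and}\qquad\kappa(A)\le Cp^2(p+h^{-1}\log p)^2(\log p)^d.$$

*Proof.* We have $1/\delta\le Cp(p+h^{-1}\log p)$. The Poincaré inequality and Lemma 3.1, applied in each variable, give
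$$c\|s\|\le\|\nabla s\|\le Cp(p+h^{-1}\log p)\|s\|\qquad(s\in S_0^{\otimes d}).$$
For bounded $p$ the upper bound is the usual inverse estimate. Now take the basis of Theorem 4.1 and compare Rayleigh quotients. ∎

**Remark 4.9.** Division by a fixed positive NURBS weight function preserves nonnegativity, and so does a fixed regular geometry map. Both change $L^2$ norms by bounded factors. Hence the two bounds on $\kappa_+$ also hold for the resulting spaces on a single physical patch.

## 5. Conclusions

For maximally smooth splines on quasi-uniform meshes, the best mass matrix condition number of a nonnegative basis has order $(\log p)^d$, uniformly in $h$. The exponential growth in [5] is therefore forced neither by the spline space nor by nonnegativity. On the other hand, no nonnegative basis has a mass matrix that is well conditioned uniformly in $p$.

The construction is an existence result. Its functions are not locally supported, its constants have not been optimized, and we do not claim that the stiffness estimate is sharp. Whether Theorem 4.1 holds for arbitrary knot sequences, and how small the supports of an optimal basis can be, are not settled here.
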